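# A SHORT PROOF OF THE ORACLE INEQUALITY FOR INVERSE PROBLEMS WITH UNKNOWN OPERATOR

Claude

*Autonomous unpublished manuscript*

We give a short proof of Marteau's oracle inequality for the penalized blockwise Stein's rule when the operator is noisy and not necessarily diagonal. The proof starts from an exact formula for the loss on one block. It uses neither Stein's lemma nor a series expansion of the inverse matrix, and it removes a logarithm from the leading factor. We also show that the inequality is false as originally printed. We prove it with two additional residual terms, neither of which can be omitted.

Key words: blockwise Stein's rule, noisy operator, oracle inequalities, statistical inverse problem.

2020 Mathematics Subject Classification: 62G05, 62G20.

## 1. Introduction

Let $A\colon H\to K$ be a compact operator between separable Hilbert spaces. We want to estimate $f\in H$ from

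$$Y=Af+\varepsilon\xi,\qquad X=A+\sigma\eta,$$

where $\xi$ is a Gaussian white noise and $\eta$ is an independent Gaussian perturbation of the operator.

For a known diagonal operator, Cavalier and Tsybakov [4] showed that the penalized blockwise Stein's rule is asymptotically as good as the best monotone filter. Marteau [11] gave another proof in that setting, using ordered processes and the risk hull method of Cavalier and Golubev [2]. Chesneau et al. [5] obtained rates of convergence for Stein block thresholding with correlated noise. Noisy operators were studied by Efromovich and Koltchinskii [8], Cavalier and Hengartner [3], Hoffmann and Reiss [9] and Delattre et al. [7].

The main result of Marteau [10], Proposition 1, extends the inequality of [4] to a noisy, non-diagonal operator. We know of no other proof in this generality. The argument of [10] treats blocks with a large signal by Stein's lemma [12], and those with a small signal by deviation bounds for correlated quadratic forms. It relies on expansions of the noisy inverse, five technical lemmas, and further lemmas from [4] and [8].

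Our starting point is that, for $\lambda=(1-t/\|y\|^2)_+$ and all vectors $y,\theta$,

$$\|\lambda y-\theta\|^2=(1-\lambda)\|\theta\|^2+\lambda\big(\|y-\theta\|^2-t\big).\tag{1.1}$$

This is elementary algebra, and we claim no novelty for it. Since it holds whatever $y-\theta$ is, a single bound covers all signal sizes, correlated noise, the projection error and the error in the operator. The only results we import are two standard Gaussian tail bounds. The passage from blockwise to monotone filters follows [4]. Bounding the expected excess of the noise over the penalty is an idea of [2] and [11]. Gaussian norm bounds for the operator noise are used in [7] and [9].

The inequality printed in [10] needs two corrections. The stopping rule may leave only a few coefficients in the last block. Moreover, the oracle and the estimator have different projection errors. We account for both effects and show by counterexamples that this is necessary.

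Section 2 recalls the estimator. Section 3 states the result and compares it with [10]. Section 4 gives its minimax consequences and Section 5 the counterexamples. The proof occupies Sections 6 and 7 and does not use Sections 4 and 5.

## 2. Construction of the Estimator

The model and the estimator are those of [10].

**2.1. Linear estimation.** Fix orthonormal bases of $H$ and $K$. We identify $f$ with its coefficient sequence $\theta$, and operators with matrices. The entries of $\eta$ are i.i.d. standard Gaussian, except in the *SVD setting*. There $A$ and $\eta$ are both diagonal, and the $\eta_{kk}$ are i.i.d. standard Gaussian. Throughout, $\sigma\le c_0\varepsilon$.

Let $P_m$ and $\Pi_m$ be the projections on the first $m$ coordinates in $H$ and $K$. Let $A_m,X_m,\eta_m$ be the upper left $m\times m$ submatrices. Each $A_m$ is assumed invertible. Set

$$G_m=A_m^{-1}\Pi_mAP_m^\perp,\qquad h_m=A_m^{-1}\Pi_mAf=P_mf+G_mf,\qquad v_{mk}=\sum_{l\le m}(A_m^{-1})_{kl}^2 .$$

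Applying a filter $\lambda$ to $A_m^{-1}\Pi_mY$ gives the risk

$$R^m_\varepsilon(\lambda,\theta)=\sum_{k\le m}\Big[\big(\lambda_k(h_m)_k-\theta_k\big)^2+\varepsilon^2\lambda_k^2v_{mk}\Big]+\sum_{k>m}\theta_k^2 .$$

The class of monotone filters is $\Lambda_{\rm mon}=\{\lambda\in\ell^2: 1\ge\lambda_1\ge\lambda_2\ge\dots\ge0\}$.

Fix $\tau>0$, put $L=\log(1/\sigma)$, and write $\varsigma(\cdot)$ for the least singular value. The bandwidth $M$ is the largest integer $m\le\sigma^{-2}$ such that

$$\varsigma(X_l)>\sigma lL^{(1+\tau)/2}\qquad\text{for all }1\le l\le m.\tag{2.1}$$

Its deterministic counterparts are

$$M_0=\min\{l:\varsigma(A_l)\le\sigma lL^{1/2+\tau}\}-1,\qquad M_1=\min\{l:\varsigma(A_l)\le\sigma lL^{1/2+\tau/4}\}.$$

All three are infinite if $\sigma=0$.

**2.2. Blockwise Stein's rule estimator.** Let $\nu=\log(1/\varepsilon)$ and $\rho=1/\log\nu$. The blocks are $I_j=[K_{j-1},K_j-1]$, where

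$$K_0=1,\qquad K_j=K_{j-1}+T_j,\qquad T_j=\lceil\nu(1+\rho)^{j-1}\rceil .$$

For small $\varepsilon$, summing the geometric series gives, for $j\ge1$,

$$\rho K_j/4\le T_j\le2\nu+\rho K_{j-1},\qquad T_{j+1}\le(1+2\rho)T_j,\qquad K_{j+1}\le3K_j.\tag{2.2}$$

Let $N$ be $\varepsilon^{-2}$, rounded either to an integer or to the end of a block. Put $n=N\wedge M$ and $\tilde y=X_n^{-1}\Pi_nY$. For each block that meets $[1,n]$, let $q_j=|I_j\cap[1,n]|$, and let $\|\cdot\|_{(j)}$ be the Euclidean norm on $I_j$. Define

$$s_j=\varepsilon^2\sum_{k\in I_j,\,k\le n}\ \sum_{l\le n}(X_n^{-1})_{kl}^2,\qquad
\theta^\star_k=\Big(1-\frac{(1+\varphi_j)s_j}{\|\tilde y\|_{(j)}^2}\Big)_+\tilde y_k\quad(k\in I_j,\ k\le n),$$

and $\theta_k^\star=0$ for $k>n$. The penalties satisfy $\varphi_j\ge(\nu\rho)^{-\gamma}$ for some $0<\gamma<1/2$. We write $\bar\varphi=\max_j\varphi_j$.

## 3. Main Results

**3.1. Notation and assumptions.** We use the assumptions of [10].

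**Assumption A1.** For some $b_\star>0$ and $\beta\ge0$, $v_{mk}=b_\star k^{2\beta}(1+o(1))$ as $k,m\to\infty$ with $k\le m$.

The $o(1)$ is understood to be bounded, so that $v_{mk}\le ck^{2\beta}$ for all $k\le m$. This reading is also needed in [10], to bound the variance of the first block.

**Assumption A2.** There is a constant $c_1$ such that, for $N\wedge M_0\le m\le N\wedge M_1$, $j\ge2$ and $k\in I_j\cap[1,m]$,

$$T_j\sum_{l\le m,\ l\ne k}(A_m^{-1})_{kl}^2\le c_1v_{mk}.$$

**Assumption A3.** Outside the SVD setting, $\varphi_j\ge16(\sigma/\varepsilon)^2\|h_n\|^2$ for all $j$.

The constant in [10] is $16(1+8/\sqrt{M_0})$, so A3 is slightly weaker here.

Set $l_j(h)=\|h\|_{(j)}^2$ in the SVD setting and $l_j(h)=\|h\|^2$ otherwise, and put

$$\zeta=\frac\sigma\varepsilon\max_{j\ge2}\sqrt{l_j(\theta)},\qquad \Gamma_0(\theta)=P(M<N)\sum_{k>M_0}\theta_k^2 .$$

Let $\mathcal S$ be the event that the block containing $n$ has $q_j<T_j\wedge\nu^3$. Thus the last block is incomplete and keeps very few indices. The two corrections are

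$$\Xi_1=\varepsilon^2\nu^3\,\mathbb E\big[n^{2\beta}\mathbf 1_{\mathcal S}\big],\qquad \Xi_2=\|G_Nf\|^2 .$$

From now on $\varepsilon$ is small enough. This threshold, the constants $c$ and the terms $o(1)$ depend only on $A,c_0,c_1,\tau,\gamma$ and the radius $r$ below. They do not depend on $\theta$, $B$ or the penalties.

**3.2. Main result.**

**Proposition 1.** *Suppose that* A1–A3 *hold and that $\|\theta\|\le r$. Put $\bar c=c(1+\bar\varphi)$. For every $B\in\,]0,1[$,*

$$\begin{aligned}\mathbb E\|\theta^\star-\theta\|^2\le{}&(1+g)\inf_{\lambda\in\Lambda_{\rm mon}}R_\varepsilon^N(\lambda,\theta)+\frac{\bar c}{B^{2\beta+1}}\Big(1+\frac{\sigma^2}{\varepsilon^2}\nu\Big)\varepsilon^2\nu^{2\beta+1}\\&+\frac cB\,\mathbb E\|G_nf\|^2+\Gamma_0(\theta)+\frac{\bar c}B(\Xi_1+\Xi_2),\end{aligned}\tag{3.1}$$

*where $1+g=(1+\bar\varphi)(1+cB+c\zeta+o(1))$.*

*Let $\theta^\circ$ be obtained from $\theta^\star$ by setting the last block to zero when $\mathcal S$ occurs. Then $\theta^\circ$ satisfies* (3.1) *without $\Xi_1$, and with $\sum_{k>(N\wedge M_0)-\nu^3}\theta_k^2$ in place of $\Gamma_0(\theta)$.*

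**3.3. Comparison with the printed inequality.** The bound stated in [10] is

$$\max_j(1+g_j)\inf_{\Lambda_{\rm mon}}R^N_\varepsilon+c\Big(1+\frac{\sigma^2}{\varepsilon^2}L^{1+\tau}\Big)\varepsilon^2\nu^{2\beta+1}+c\frac{1+B^{-1}}{1-B}\mathbb E\|G_nf\|^2+\Gamma(\theta)+c\,\Omega.\tag{3.2}$$

Here $\Omega=M_1e^{-L^{1+\tau}}$ and, with $\lambda^0$ the oracle filter,

$$\Gamma(\theta)=\mathbb E\Big|\varepsilon^2\sum_{k,l\le n}(\lambda^0_k)^2\big[(A_n^{-1})_{kl}^2-(A_M^{-1})_{kl}^2\big]+\sum_{k\ge M_0}\theta_k^2\Big| .$$

For some $c'\ge1$ and $\Delta_j\in[0,1]$, the factor obtained in [10] is

$$1+g_j=\Big(c'+c\,\frac{\varphi_j^2+4\Delta_j}{\varphi_j}\Big)\Big(1+cB+c(1+B^{-1})\frac{L^{1+\tau}}{\varphi_j}\frac{\sigma^2}{\varepsilon^2}l_j(\theta)\Big)^2\frac{1+B}{1-B}(1+o(1)).$$

Since $2\zeta\le B+\zeta^2/B$, for bounded penalties our $g$ is at most $\max_jg_j$, up to the unspecified constants. The factor $L^{1+\tau}/\varphi_j$ has disappeared. We have $\Gamma_0\le\Gamma$, because the first sum in $\Gamma$ vanishes when $M<N$. Also $\nu\le2L$, and $\Omega$ is not needed. The dependence of the residual constant on $B$ and $\bar\varphi$ is left unspecified in [10]. Section 5.3 shows that it must depend on both.

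Hence (3.1) gives (3.2) apart from $\Xi_1$ and $\Xi_2$.

- The term $\Xi_1$ vanishes when all blocks are complete, as the proof in [10] tacitly assumes.
- The term $\Xi_2$ is zero in the SVD setting and equals $\mathbb E\|G_nf\|^2$ when $\sigma=0$. If $\|G_m\|\to0$, it is absorbed in the leading term, because $\Xi_2\le\|G_N\|^2\inf R_\varepsilon^N$. These cases cover the three minimax theorems of [10].

## 4. Minimax Adaptation

Let $\Theta=\{\theta:\sum_kk^{2\alpha}\theta_k^2\le Q\}$ with $\alpha>1/2$, and let $r_\varepsilon=\varepsilon^{4\alpha/(2\alpha+2\beta+1)}$. In this section constants may also depend on $\Theta$ and on a bound for $\bar\varphi$.

**Theorem 1.** *Suppose that* A1–A3 *hold on $\Theta$, that $\|A_m^{-1}\|=O(m^\beta)$, and that $\|G_m\|$ and $\bar\varphi$ are bounded. Then, uniformly on $\Theta$,*

$$\mathbb E\|\theta^\circ-\theta\|^2\le(1+\bar\varphi)(1+c\zeta)\inf_{\lambda\in\Lambda_{\rm mon}}R^N_\varepsilon(\lambda,\theta)+o(r_\varepsilon)=O(r_\varepsilon).$$

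*Moreover, $\zeta\to0$ in the SVD setting, and also when $\sigma=o(\varepsilon)$.*

*Proof.* Take $B=\rho$. Both $\|G_mf\|^2$ and $\sum_{k>m}\theta_k^2$ are $O(m^{-2\alpha})$, and $N\wedge M_0\ge\varepsilon^{-1/(\beta+1)+o(1)}$. By Lemma 2(i) and $\alpha>1/2$, all residual terms are $o(r_\varepsilon)$. A projection filter shows that $\inf R_\varepsilon^N=O(r_\varepsilon)$. In the SVD setting, $\zeta\le c\nu^{-\alpha}$. □

In particular, the logarithmic loss in Theorem 3(i) of [10] does not occur for $\theta^\circ$.

## 5. Examples

In this section $\beta=1$, $D=\operatorname{diag}(1/k)$, and $(e_k)$ is the standard basis of $\ell^2$.

**5.1. The term $\Xi_1$ cannot be omitted.** Take the SVD setting with $A=D$, $f=0$ and $\bar\varphi\le1$. By (2.2), some block begins at an index $k\in[1/\varepsilon,3/\varepsilon]$. Choose $\sigma\le\varepsilon$ such that $\sigma L^{(1+\tau)/2}=u$, where $u=1/(k(k+1))$.

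With probability tending to one, $|\sigma\eta_{ll}|<u$ for all $l\le k+1$. In that case

$$\varsigma(X_l)>1/l-u\ge lu\quad(l\le k),\qquad \varsigma(X_{k+1})<1/(k+1)+u=(k+1)u.$$

So $n=k$, and the last block has one element. Then $0<X_{kk}\le2\varepsilon$ and

$$\theta_k^\star=\varepsilon X_{kk}^{-1}\xi_k\big(1-(1+\varphi_j)/\xi_k^2\big)_+ .$$

The risk therefore stays bounded away from zero. Yet $\Xi_2=0$, and (3.2) tends to zero whatever the $g_j$ are. This also contradicts Theorem 1 of [10] as printed, which is why Section 4 uses $\theta^\circ$.

**5.2. The term $\Xi_2$ cannot be omitted.** For $t=2^{6^s}$, $s=1,2,\dots$, put $k=t^8$, $N=\varepsilon^{-2}=t^{24}$ and $2^p=N/t$. For $0\le i\le p$, let $u_i$ be the normalized indicator vector of $]2^{i-1}N,2^iN]$. Define

$$V_t=k^{-1/2}e_k(4u_1-u_0)^\top+4\sum_{i<p}u_iu_{i+1}^\top,\qquad V=\sum_tV_t,\qquad A=(I-V)^{-1}D.$$

The $V_t$ are strictly upper triangular and act on the disjoint ranges $[t^8,t^{47}]$. The inverse is taken on each range separately. The operator $A$ is compact, because

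$$\|((I-V_t)^{-1}-I)D\|\le c\sum_{i\le p}4^i\|Du_i\|\le c/t .$$

We have $A_m^{-1}=D_m^{-1}(I-\Pi_mVP_m)$, and row $l$ of $V$ has squared norm at most $32/l$. So A1 and A2 hold. Since $V$ is bounded, $m\le\|A_m^{-1}\|\le cm$.

Take $f=t^{-1}e_k+t^{-3}4^{-p}D^{-1}u_p$. The second term is supported beyond $N$ and has norm at most $t^{-2}$. Direct multiplication gives

$$Af=(kt)^{-1}e_k+t^{-3}\sum_{i\le p}4^{-i}u_i,\qquad G_mf=0\ \ (k\le m\le N/2),\qquad P_kh_N=(t^{-1}+t)e_k .$$

Hence the filter $\lambda_l=(1+t^2)^{-1}\mathbf 1_{\{l\le k\}}$ has $R^N_\varepsilon(\lambda,\theta)=O(t^{-4})$.

Let $\varphi_j=1$. Choose $\sigma\in[\varepsilon^3,2\varepsilon^3]$ so that $m_*=(\sigma L^{(1+\tau)/2})^{-1/2}$ is the midpoint of a block. Assumption A3 holds, since $\|h_n\|\le cNt^{-3}$. The numbers $M_0,M_1,m_*$ are all $t^{18+o(1)}$, and $\varsigma(A_m)=1/m$ in that range. There, on the event $\mathcal E$ of Lemma 2,

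$$|\varsigma(X_m)-1/m|\le\sqrt m/m_*^2,\qquad |1/m-m/m_*^2|\ge|m-m_*|/m_*^2 .$$

So $|n-m_*|\le c\sqrt{m_*}$ on $\mathcal E$. It follows that $G_nf=0$ and that $\mathcal S$ fails on $\mathcal E$. As $P(\mathcal E^c)\le2N^{-12}$, both (3.2) and $\Xi_1$ are $O(t^{-4})$ for fixed $B$.

On $\mathcal E$, however, the block containing $k$ has $s_j\ge\rho/c$, while $\|\mathbb E[\tilde y\mid\eta]\|\le2/t$. By Markov's inequality, this block is set to zero with probability at least $1/2-o(1)$. The risk is thus at least $t^{-2}/3$.

**5.3. The residual constant.** Take $A=D$ and $\sigma=0$, with $N$ at the end of a block.

First let $\varphi_j=\varphi\ge1$ be fixed and $\theta=(\varphi s_1/2)^{1/2}e_1$. By Markov's inequality, the first block is set to zero with probability at least $1/4$. The risk is at least $\varphi\varepsilon^2\nu^3/24$, while the oracle risk is at most $\varepsilon^2$. So the coefficient of $\varepsilon^2\nu^3$ must grow with $\bar\varphi$.

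Next let $\varphi_j=(\nu\rho)^{-\gamma}$, fix $i$, and take $\theta=i^{-1/2}\sum_{j=0}^{i-1}e_{K_j}$. For $j\le i$, we have $\|\theta^\star-\theta\|^2_{(j)}/s_j\to1$ in probability. The risk is asymptotically at least $\varepsilon^2(i\nu)^3/3$, and the oracle risk at most $\varepsilon^2((i-1)\nu)^3/3$. For $B=i^{-2}$, the coefficient of $\varepsilon^2\nu^3$ must therefore be at least $i^2-ci$.

## 6. Technical Lemmas

The first lemma bounds the risk on one block, for an arbitrary covariance and an arbitrary bias.

**Lemma 1.** *Let $y=\theta+d+z$ in $\mathbb R^q$, with $\theta,d$ deterministic and $z\sim\mathcal N(0,\Sigma)$, $\Sigma\neq0$. Put $a=\|\theta\|^2$, $s=\operatorname{tr}\Sigma$ and $\kappa=\|\Sigma\|$. Let $t=(1+\varphi)s$ with $\varphi\ge0$, and $\lambda=(1-t/\|y\|^2)_+$. Then*

$$\mathbb E\|\lambda y-\theta\|^2\le\frac a{a+s}\big(\sqrt t+5\sqrt\kappa+2\|d\|\big)^2+\Big(2\|d\|^2-\frac{\varphi s}2\Big)_++6s\exp\Big(-\frac\varphi{16}\sqrt{\frac s\kappa}\Big).$$

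*Proof.* Put $u=d+z$. Identity (1.1) follows by expanding the square and using

$$\lambda^2\|y\|^2=\lambda(\|y\|^2-t),\qquad 2\langle y,\theta\rangle=\|y\|^2+a-\|u\|^2 .$$

Let $z_d$ be the coordinate of $z$ in the direction of $d$, with $z_d=0$ if $d=0$. Set $W=\big|\|z\|^2-s\big|+z_d^2$. Since $2|\langle z,d\rangle|\le z_d^2+\|d\|^2$,

$$s-W\le\|u\|^2\le s+W+2\|d\|^2.\tag{6.1}$$

Let $\omega=\sqrt{\kappa s}\le s$. The eigenvalues of $\Sigma$ are at most $\omega$, and their squares sum to at most $\omega^2$. For $|x|\le1/4$ we have $\mathbb Ee^{x(\chi_1^2-1)}=e^{-x}(1-2x)^{-1/2}\le e^{2x^2}$. Therefore

$$\mathbb Ee^{|\|z\|^2-s|/(4\omega)}\le2e^{1/8},\qquad \mathbb Ee^{z_d^2/(4\omega)}\le\sqrt2 .$$

By the Cauchy–Schwarz inequality, $\mathbb Ee^{W/(8\omega)}\le2$. Since $b_+\le e^{b-1}$ for all real $b$,

$$\mathbb E(W-x)_+\le6\omega e^{-x/(8\omega)},\qquad x\ge0.\tag{6.2}$$

By (6.1), the second term of (1.1) is at most $(2\|d\|^2-\varphi s/2)_++(W-\varphi s/2)_+$. With (6.2), this gives the last two terms of the lemma.

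For the first term, put $\mu=1-\lambda\in[0,1]$ and $U=(a+s)\mathbb E\mu$. By (6.1),

$$a+s\le\|y\|^2+W-2\langle\theta,u\rangle .$$

Multiply by $\mu$ and take expectations. We have $\mu\|y\|^2\le t$, $\mathbb EW\le6\omega$, $a\mathbb E\mu^2\le U$ and $\mathbb E\langle\theta,u\rangle^2\le a(\kappa+\|d\|^2)$. So

$$U\le t+6\omega+2\sqrt U\sqrt{\kappa+\|d\|^2}.$$

Hence $\sqrt U\le\sqrt{t+6\omega}+2\sqrt{\kappa+\|d\|^2}\le\sqrt t+5\sqrt\kappa+2\|d\|$. The first term of (1.1) has expectation $aU/(a+s)$, which completes the proof. □

Since $\Pi_nAf=A_nh_n=(X_n-\sigma\eta_n)h_n$, we have exactly

$$\tilde y=P_nf+(G_nf+w)+z,\qquad w=-\sigma X_n^{-1}\eta_nh_n,\qquad z=\varepsilon X_n^{-1}\Pi_n\xi.\tag{6.3}$$

Given $\eta$, both $n$ and $w$ are fixed, and $z$ is centered Gaussian. Its covariance on block $j$ has trace $s_j$. Let $\kappa_j$ be the operator norm of this covariance.

**Lemma 2.** *Under* A1 *and* A2, *there is an event $\mathcal E$, determined by $\eta$, with*

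$$P(\mathcal E^c)\le2N^{-4\beta-8},\qquad \mathbb E\big[(\|\tilde y\|+r)^2\mathbf 1_{\mathcal E^c}\big]\le c\varepsilon^2,$$

*on which the following hold:*

(i) $N\wedge M_0\le n\le N\wedge M_1$;

(ii) $s_j=(1+o(1))\varepsilon^2\sum_{k\in I_j,\,k\le n}v_{nk}$, *and $\kappa_j\le cs_j/q_j$ for $j\ge2$;*

(iii) $\|\sigma X_n^{-1}\eta_n\|=o(1)$, *and* $\|w\|_{(j)}\le(1+o(1))\frac\sigma\varepsilon\sqrt{l_j(h_n)}\,\big(\sqrt{s_j}+c\sqrt{\nu\kappa_j}\big)$.

*Proof.* We use two standard bounds, valid for $x\ge0$. If $\mathbf g\sim\mathcal N(0,\Sigma)$, Gaussian concentration [1, Theorem 5.6] gives

$$P\big(\|\mathbf g\|>\sqrt{\operatorname{tr}\Sigma}+x\|\Sigma\|^{1/2}\big)\le e^{-x^2/2}.$$

Also $P(\|\eta_m\|>2\sqrt m+x)\le e^{-x^2/2}$, by [6, Theorem II.13]. For diagonal $\eta_m$, this follows from the first bound.

Let $Q_{mj}$ consist of the rows of $A_m^{-1}$ indexed by $I_j$, and let $\|\cdot\|_2$ be the Hilbert–Schmidt norm. Put $h_m^j=h_m\mathbf 1_{I_j}$ in the SVD setting and $h^j_m=h_m$ otherwise, so that $\|h_m^j\|^2=l_j(h_m)$. With $x^2=(8\beta+20)\log N$, let $\mathcal E$ be the event that, for all $m\le N$ and all blocks meeting $[1,m]$,

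$$\|\eta_m\|\le2\sqrt m+x,\qquad\|Q_{mj}\eta_mh_m^j\|\le\|h^j_m\|\big(\|Q_{mj}\|_2+x\|Q_{mj}\|\big).$$

The covariance of $\eta_mh_m^j$ is at most $\|h_m^j\|^2I$. A union bound over at most $2N^2$ events gives the stated probability. On $\mathcal E$, $\|\eta_m\|\le c\sqrt{m\nu}$ for all $m\le N$.

(i) We may assume $\sigma>0$. For $l\le N$, $|\varsigma(X_l)-\varsigma(A_l)|\le\sigma\|\eta_l\|\le c\sigma l\sqrt L$. So the inequality in (2.1) holds for $l\le N\wedge M_0$, and it fails at $l=M_1$ if $M_1\le N$. Since also $M_0\le\|A\|/\sigma\le\sigma^{-2}$, (i) follows.

(ii) Put $E=\sigma\eta_nX_n^{-1}$. Then

$$X_n^{-1}=A_n^{-1}(I-E),\qquad\sigma\|X_n^{-1}\|\le c\,n^{-1}\nu^{-(1+\tau)/2},\tag{6.4}$$

where the inequality comes from the stopping rule (2.1). On $\mathcal E$, both $\|E\|$ and $\|\sigma X_n^{-1}\eta_n\|$ are therefore at most $cn^{-1/2}\nu^{-\tau/2}=o(1)$. Writing $Q=Q_{nj}$, we get

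$$\sqrt{s_j}=\varepsilon\|Q(I-E)\|_2=(1+o(1))\varepsilon\|Q\|_2,\qquad\sqrt{\kappa_j}=\varepsilon\|Q(I-E)\|=(1+o(1))\varepsilon\|Q\|.\tag{6.5}$$

This proves the first claim. For $j\ge2$, let $v$ be the largest $v_{nk}$ in the block. The diagonal entries of $A_n^{-1}$ contribute at most $\sqrt v$ to $\|Q\|$. By (i) and A2, the other entries have Hilbert–Schmidt norm at most $\sqrt{c_1v}$. By A1 and $K_j\le3K_{j-1}$, we have $v\le c\|Q\|_2^2/q_j$. This proves the second claim.

(iii) The first claim was shown above. On block $j$, $w$ equals $-\sigma Q(I-E)\eta_nh_n^j$. Hence

$$\|w\|_{(j)}\le\sigma\|h_n^j\|\Big(\|Q\|_2+\big(x+\|E\|\|\eta_n\|\big)\|Q\|\Big).$$

Now use $x+\|E\|\|\eta_n\|\le c\sqrt\nu$ and (6.5).

Finally, (6.4) also holds outside $\mathcal E$, unless $n=0$, in which case $\tilde y=0$. By A1, $\|A_n^{-1}\|^2\le cN^{2\beta+1}$, and $\mathbb E\|\Pi_NY\|^2\le c$. Thus

$$\mathbb E[\|\tilde y\|^2\mid\eta]\le cN^{2\beta+1}(1+\|\eta_N\|^2).$$

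Since $\mathbb E\|\eta_N\|^4\le3N^4$, the Cauchy–Schwarz inequality bounds the expectation on $\mathcal E^c$ by $cN^{2\beta+3}N^{-2\beta-4}\le c\varepsilon^2$. □

Define

$$a_j=\|P_nf\|_{(j)}^2,\qquad p_j=\frac{a_j}{a_j+s_j},\qquad\mathcal R=\sum_jp_js_j=\sum_j\min_x\big[(1-x)^2a_j+x^2s_j\big].$$

Thus $\mathcal R\le r^2$ is the blockwise oracle risk on $[1,n]$. We compare it with monotone filters by shifting one block, as in [4].

**Lemma 3.** *On $\mathcal E$, for all $\lambda\in\Lambda_{\rm mon}$ and $B\in\,]0,1[$,*

$$\mathcal R+\sum_{k>N}\theta_k^2\le(1+cB+o(1))R_\varepsilon^N(\lambda,\theta)+c\varepsilon^2(\nu/B)^{2\beta+1}+\frac cB\|G_Nf\|^2 .$$

*Proof.* On block $j$ choose $x=\lambda_{K_{j-1}}$. By monotonicity, the terms $(1-x)^2a_j$ sum to at most

$$\sum_{k\le n}(1-\lambda_k)^2\theta_k^2\le(1+B)\sum_{k\le N}\big(\lambda_k(h_N)_k-\theta_k\big)^2+\frac2B\|G_Nf\|^2 .$$

Suppose that $j\ge2$ and $K_{j-2}\ge\nu/B$. Then (2.2) gives $K_j\le(1+6B+3\rho)K_{j-2}$ and $T_j\le(1+2\rho)T_{j-1}$. By A1, Lemma 2(ii) and monotonicity,

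$$\lambda_{K_{j-1}}^2s_j\le(1+cB+o(1))\,\varepsilon^2\sum_{k\in I_{j-1}}\lambda_k^2v_{Nk}.$$

By (2.2), the remaining blocks lie in $[1,9\nu/B]$. Their $s_j$ sum to at most $c\varepsilon^2(\nu/B)^{2\beta+1}$. □

## 7. Proof of Proposition 1

Since $\|\theta^\star\|\le\|\tilde y\|$, the event $\mathcal E^c$ contributes at most $c\varepsilon^2$ to the risk. We now work on $\mathcal E$, conditionally on $\eta$. Apply Lemma 1 to each block of (6.3), with $d=G_nf+w$. This gives

$$\mathbb E\big[\|\theta^\star-\theta\|^2\mid\eta\big]\le S_1+S_2+S_3+\sum_{k>n}\theta_k^2,\tag{7.1}$$

where $S_i$ is the sum over the blocks of the $i$th term in Lemma 1. The residual terms will be bounded by multiples of

$$Z=(\varepsilon^2+\sigma^2\nu)\nu^{2\beta+1}+\|G_nf\|^2+\varepsilon^2\nu^3n^{2\beta}\mathbf 1_{\mathcal S}.$$

**7.1. Bound of the bias.** Call a block *long* if $q_j\ge c_2\nu$, and *short* otherwise. We take $c_2\ge2$, so the first block is short. By Lemma 2(ii) and (iii), we can fix $c_2$ so large that

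$$\|w\|_{(j)}^2\le2\frac{\sigma^2}{\varepsilon^2}l_j(h_n)s_j\qquad\text{on long blocks.}\tag{7.2}$$

A short block either has $T_j<c_2\nu$, or is the last block while $\mathcal S$ occurs. By (2.2), blocks of the first kind lie in $[1,c\nu\log\nu]$, so there are at most $c\log\nu$ of them. By Lemma 2(ii), $\kappa_1\le s_1\le c\varepsilon^2\nu^{2\beta+1}$, and $\kappa_j\le c\varepsilon^2(n\wedge K_j)^{2\beta}$ for $j\ge2$. Hence

$$\Big(1+\frac{\sigma^2}{\varepsilon^2}\nu\Big)\sum_{j\text{ short}}\kappa_j\le c(\varepsilon^2+\sigma^2\nu)\big(\nu^{2\beta+1}+n^{2\beta}\mathbf 1_{\mathcal S}\big)\le cZ.\tag{7.3}$$

On short blocks $s_j\le q_j\kappa_j\le c\nu\kappa_j$. The two bounds of Lemma 2(iii), together with (7.3) and $\|h_n\|^2\le2r^2+2\|G_nf\|^2$, give

$$\sum_{j\text{ short}}\|w\|_{(j)}^2\le\|h_n\|^2\min(1,cZ)\le cZ .$$

So $d=d'+d''$, where $d'$ is the restriction of $w$ to the long blocks and $\|d''\|^2\le cZ$.

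**7.2. Bound of the three sums.** On long blocks $\kappa_j\le cs_j/\nu$. Using also (7.2), (7.3) and $\mathcal R\le r^2$, we get

$$\sum_jp_j\kappa_j\le c\mathcal R/\nu+cZ,\qquad\sum_jp_j\|d'\|_{(j)}^2\le4\zeta^2\mathcal R+c\|G_nf\|^2 .$$

Minkowski's inequality then yields

$$\sqrt{S_1}\le\big(\sqrt{1+\bar\varphi}+4\zeta+o(1)\big)\sqrt{\mathcal R}+c\sqrt Z.\tag{7.4}$$

Next,

$$S_2\le4\|d''\|^2+\sum_j\big(4\|d'\|_{(j)}^2-\varphi_js_j/2\big)_+ .$$

Outside the SVD setting, the last sum is zero by (7.2) and A3. In the SVD setting, $\|d'\|_{(j)}^2$ is at most $2\zeta^2s_j$ by (7.2). It is also at most $o(1)a_j$ by Lemma 2(iii), since the matrices are diagonal. Averaging these two bounds with weights $p_j$ and $1-p_j$ gives $\|d'\|_{(j)}^2\le(2\zeta^2+o(1))p_js_j$. In both settings,

$$S_2\le(8\zeta^2+o(1))\mathcal R+cZ.\tag{7.5}$$

In $S_3$, the first block contributes at most $6s_1\le cZ$. When $\mathcal S$ occurs, the last block also contributes at most $6s_j\le cZ$. Every other block satisfies $\varphi_j\sqrt{s_j/\kappa_j}\ge\nu^{-\gamma}\sqrt{q_j}/c$, and has either $q_j\ge\nu^3$ or $\nu\le q_j=T_j<\nu^3$. In the second case it lies in $[1,\nu^4]$. Since $\gamma<1/2$ and $\log N\le c\nu$,

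$$S_3\le cZ+c\varepsilon^2\Big(N^{2\beta+1}e^{-\nu^{3/2-\gamma}/c}+\nu^{8\beta+4}e^{-\nu^{1/2-\gamma}/c}\Big)\le cZ.\tag{7.6}$$

**7.3. Final bound of the risk.** Square (7.4), using $(x+y)^2\le(1+B)x^2+2y^2/B$, and recall that $\zeta\le c_0r$. With (7.1), (7.5) and (7.6), we obtain on $\mathcal E$

$$\mathbb E\big[\|\theta^\star-\theta\|^2\mid\eta\big]\le(1+\bar\varphi)(1+cB+c\zeta+o(1))\Big(\mathcal R+\sum_{k>N}\theta_k^2\Big)+\frac cBZ+\sum_{n<k\le N}\theta_k^2 .$$

By Lemma 2(i), the last sum is at most $\mathbf 1_{\{M<N\}}\sum_{k>M_0}\theta_k^2$. Apply Lemma 3, take expectations and minimize over $\lambda$. This proves (3.1).

For $\theta^\circ$, omit the last block from $S_1,S_2,S_3$ when $\mathcal S$ occurs. That block was the only source of the term $\mathbf 1_{\mathcal S}$ in $Z$. Its loss is now at most $\sum_{n-\nu^3<k\le n}\theta_k^2$, and Lemma 2(i) gives the second assertion. □
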